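# The Batch Selects the Spectrum: When Spectral Transformations Avoid Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral transformation (ST) multiplies a batch of embeddings by a function of its covariance before two views are compared. Weng et al. (2024) asked which functions avoid dimensional collapse and what spectrum they produce. We answer both questions for the expected mini-batch loss, with embedding dimension $d$ and batch size $m\ge Cd$.

For linear encoders on Gaussian data, hard whitening selects the spectrum $\lambda_i\propto\rho_i^2/(1-\rho_i^2)^2$ up to relative error $O(d/m)$, where the $\rho_i$ are the canonical correlations of the views. An analytic ST keeps a stable, well-conditioned minimizer if its deviation from whitening is at most of order $d/m$, and this order is sharp. The power function $\lambda^{-p}$ therefore works in a window of width $\Theta(d/m)$ around $p=1/2$, and IterNorm needs $\log_{9/4}d+\log_2\log(m/d)+O(1)$ iterations. For power functions, the necessary condition extends to every encoder with a linear last layer, to non-Gaussian data, and to every condition number.

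## 1 Introduction

Joint embedding methods for self-supervised learning (SSL) train a network to give similar outputs on two views of an image. They must guard against *dimensional collapse*, in which eigenvalues of the embedding covariance tend to zero. Hard whitening does so by whitening each view over the mini-batch before the loss is computed (Ermolov et al., 2021; Hua et al., 2021).

Weng et al. (2024) replaced the whitening function $\lambda^{-1/2}$ by a general function $g$. They asked which $g$ avoid collapse, and how $g$ shapes the spectrum. In their experiments, $g(\lambda)=\lambda^{-p}$ succeeded for $p$ between $0.45$ and $0.55$ and deteriorated further away. IterNorm, an approximation of whitening, mostly failed. They repaired IterNorm with a trace penalty and analyzed that penalty in isolation. The two questions remained open for the alignment loss itself.

An infinite-batch analysis cannot account for a window of exponents. In that limit the whitening loss is indifferent to the spectrum, while every $p\neq1/2$ rewards moving output variance to the most correlated feature.

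We show that the missing force comes from the finite batch. The two views have different sample covariances, so whitening rotates them slightly against each other. The expected cost of this rotation depends on the spectrum. To leading order it is a perfect square, which gives a restoring force of size $d/m$. Our contributions are the following.

- We find the spectrum that whitening selects (Theorem 1).
- We determine, up to constants, how far an ST can deviate from whitening without collapse (Theorem 2). The result includes the cosine loss used in practice.
- For power functions, we prove a necessary condition for arbitrary encoders (Theorem 3). For aligned linear encoders, we show that a window exists at every batch size $m\ge d$ (Theorem 4).
- We find the number of iterations IterNorm needs, up to an additive constant (Corollary 2).

## 2 Related Work

**Whitening loss.** The closest earlier results concern free embeddings of a single batch. Weng et al. (2022) show that hard whitening then requires only full rank. Huang et al. (2024) add that infinitesimal updates of such embeddings preserve their stable rank. We consider one encoder shared across random batches, and find that the loss then fixes the spectrum.

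**Population analyses** identify the learned subspace with the leading canonical directions (Balestriero & LeCun, 2022; Luthra et al., 2026). They do not determine the spectrum before whitening. Other mechanisms that shape the spectrum include stop-gradient (Tian et al., 2021; Zhuo et al., 2023), explicit loss terms (Ziyin et al., 2023) and weight decay (Lin et al., 2026). None of these is present here.

**Finite batches** are known to bias canonical correlation objectives (Chapman et al., 2024). Bias expansions for functions of a sample covariance are developed by Koltchinskii (2021). Li (1997) proved that the polar factor is stable under multiplicative perturbation regardless of conditioning. Proposition 1 gives a version of that principle for power functions, using the classical resolvent formula for fractional powers.

## 3 The Spectrum Selected by Whitening

### 3.1 Preliminary and Notation

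**Embeddings.** A positive pair $(z^{(1)},z^{(2)})$ is centered and exchangeable, with $z^{(v)}\in\mathbb R^d$ and $d\ge2$. Each view has covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

Write $z^{(v)}=Ay^{(v)}$ with $A=\Sigma^{1/2}$, and put $K=\mathbb E\,y^{(1)}y^{(2)\top}$. The eigenvalues $\rho_1\ge\dots\ge\rho_d$ of $K$ are the *canonical correlations*. Let $\bar\rho$ be their mean and $\sigma^2=\frac1d\sum_i(\rho_i-\bar\rho)^2$. By a rotation we may make either $A$ or $K$ diagonal.

A batch consists of $m$ independent pairs, arranged as $Z_v=AY_v\in\mathbb R^{d\times m}$. Put
$$\gamma=\frac dm,\qquad V_{uv}=\frac1mY_uY_v^\top,\qquad V_0=\begin{pmatrix}I&K\\K&I\end{pmatrix},\qquad E=(V_{uv})_{u,v}-V_0 .$$
We write $\|\cdot\|$ for the operator norm, $\tau(X)=\operatorname{tr}X/d$, and $\chi=\max_v\max\{\|V_{vv}\|,\|V_{vv}^{-1}\|\}$.

**Spectral transformation.** Let $g$ be positive and continuous on $(0,d]$. Each view is transformed with its own covariance $S_v=Z_vZ_v^\top/m$:
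$$\widehat Z_v=g\big(S_v/\tau(S_v)\big)Z_v,\qquad \varphi(x):=\log\big(xg(x)^2\big).$$
ZCA whitening corresponds to constant $\varphi$. The power function $x^{-p}$ corresponds to $\varphi=q\log x$, where $q=1-2p$.

**Losses.** We consider
$$\mathcal L_{\rm F}=\mathbb E\Big\|\frac{\widehat Z_1}{\|\widehat Z_1\|_F}-\frac{\widehat Z_2}{\|\widehat Z_2\|_F}\Big\|_F^2,\qquad
\mathcal L_{\cos}=\mathbb E\,\frac1m\sum_{k=1}^m\Big|\frac{\hat z_k^{(1)}}{|\hat z_k^{(1)}|}-\frac{\hat z_k^{(2)}}{|\hat z_k^{(2)}|}\Big|^2 .$$
For whitening, $\mathcal L_{\rm F}$ is the usual whitening loss divided by $md$. The loss $\mathcal L_{\cos}$ is the one Weng et al. (2024) use on images. Both ignore scalar factors, so dividing $S_v$ by $\tau(S_v)$ has no effect on power functions.

Some normalization of the loss is needed. Without it, the loss for $\lambda^{-p}$ is homogeneous of degree $2q$, and for $q\ne0$ it has no stationary point with positive value. We often maximize the *alignment* $\mathcal A=d(1-\mathcal L/2)$.

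**Data models.** Fix $\delta\in(0,1/2)$.

- *Independent features.* Here $z=Wy$ with $W$ invertible, and $y$ may be the output of any network. The pairs $(y_i^{(1)},y_i^{(2)})$ are independent over $i$, with correlations $\rho_i\in[\delta,1-\delta]$. Each coordinate has a density, unit variance and sub-Gaussian norm at most $1/\delta$. Also $\mathbb E[(y_i^{(1)})^2-(y_i^{(2)})^2]^2\ge\delta$.
- *Gaussian model.* Here $z=Wx$ with $W\in\mathbb R^{d\times n}$ of rank $d$. The inputs are jointly Gaussian with identity covariances and cross-covariance $\operatorname{diag}(\rho_1,\dots,\rho_n)$, where $1-\delta\ge\rho_1\ge\dots\ge\rho_n\ge\delta$. If $n>d$ we assume $\rho_d>\rho_{d+1}$. In this model $\sigma$ refers to the first $d$ input correlations.

Constants $c,C>0$ may change from line to line. They depend only on $\delta$ and on the parameters $\kappa,M$ of Section 4, and never on $d$, $m$ or $n$.

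### 3.2 Theoretical Analysis

We first express the transformation in a form that stays bounded as the embedding degenerates.

**Proposition 1.** *Let $A^2=\Lambda$ be diagonal and $0<p<1$. For $s>0$ put*
$$P_s=\Lambda(\Lambda+s)^{-1},\qquad R_v(s)=(I+E_{vv}P_s)^{-1},\qquad \mu_k(ds)=\frac{\sin\pi p}{\pi}\frac{(\lambda_k/s)^p}{\lambda_k+s}\,ds .$$
*Then $\mu_k$ and $(\lambda_k/s)^q\mu_k$ are probability measures, and*
$$e_k^\top S_v^{-p}A=\lambda_k^{q/2}\int e_k^\top R_v(s)\,\mu_k(ds).\tag{1}$$
*Moreover $\|R_v\|\le2\chi^2$ on every batch, and $\|R_v\|\le2$ for every complex $E$ with $\|E\|\le1/2$.*

The proof is in Appendix A.1. Now define
$$b_i=\frac{\rho_i}{1-\rho_i^2},\qquad B=\operatorname{diag}(b_1,\dots,b_d).$$
For $A\succ0$, let $T_AX$ be the solution $\Omega$ of $A\Omega+\Omega A=AX-XA$. In an eigenbasis of $A$, with eigenvalues $a_1\ge\dots\ge a_d$, the map $T_A$ multiplies $X_{ij}$ by $t(a_i,a_j)=(a_i-a_j)/(a_i+a_j)$.

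**Proposition 2.** *Consider whitening of independent features, with $K$ diagonal. For $\mathcal L_{\cos}$, assume the features are Gaussian. Let $j_A(E)$ be the expected batch alignment given $E$, and let $j_{A,2}$ be its quadratic Taylor term. Then $j_A(0)$ does not depend on $A$, and*
$$\mathbb E\,j_{B,2}(E)-\mathbb E\,j_{A,2}(E)=\frac{\Phi(A)}m,\qquad \Phi(A)=\frac18\,\mathbb E\big\|G^{1/2}(T_A-T_B)D_0\big\|_F^2.\tag{2}$$
*Here $D_0=y^{(1)}y^{(1)\top}-y^{(2)}y^{(2)\top}$, and $G\succeq\frac2\pi K$ is a diagonal matrix independent of $A$. For each $A$ there is $\beta>0$ such that*
$$\Phi(A)\ge cd\sum_i\min\Big\{1,\log^2\frac{\beta a_i}{b_i}\Big\},\qquad \Phi(A)\ge cd\min\{1,\|\beta A-B\|_F^2\}.\tag{3}$$

The proof is in Appendix A.2. Each of the $\binom d2$ pairs of features prefers some ratio of variances. The proposition shows that all these preferences are consistent, and that they are the same for both losses.

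**Theorem 1.** *Consider whitening of independent features with $\mathcal L_{\rm F}$, and let $\gamma\le c$. Suppose $\mathcal L_{\rm F}(W)\le\mathcal L_{\rm F}(B)$, as holds when the last layer $W$ is optimal. Then for some $\beta>0$,*
$$\frac1d\sum_{i=1}^d\min\Big\{1,\log^2\frac{\beta\lambda_i}{\lambda_i^*}\Big\}\le C\frac dm,\qquad\text{where}\quad \lambda_i^*=\frac{\rho_i^2}{(1-\rho_i^2)^2}.$$

The proof is in Appendix B.1. In the Gaussian model, Theorem 2 sharpens this average to a bound on every eigenvalue.

**Intuitive explanation.** When $\rho_i$ and $\rho_j$ are close to 1, the relative rotation of the views in the $(i,j)$ plane is a weighted average of two noise terms. Their weights are proportional to $a_i$ and $a_j$, and their variances to $1-\rho_i$ and $1-\rho_j$. Inverse-variance weighting suggests $a_i\propto1/(1-\rho_i)$, which agrees with $b_i$. If both views shared one whitening matrix, there would be no relative rotation and no preferred spectrum.

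## 4 Spectral Transformations That Avoid Collapse

### 4.1 A General Criterion

Fix $\kappa\ge2\delta^{-4}$ and $M>0$. Let $U=\{x\in\mathbb C:|x-\kappa|\le\kappa-\frac1{2\kappa}\}$.

**Definition 1.** An ST is *admissible* if $\varphi$ extends holomorphically to a neighborhood of $U$, with $|\varphi'|\le M$ on $U$. Its upper and lower *deviations from whitening* are
$$\varepsilon_+=\max_U|\varphi'|,\qquad \varepsilon_-=\min_{[1/\kappa,\kappa]}|\varphi'| .$$

**Theorem 2.** *Consider the Gaussian model with $\gamma\le c$, an admissible ST, and either loss.*

*(a) If $\varepsilon_+\le c\gamma$, the loss has a local minimizer $W_*=(A_*,0)$ with $A_*$ diagonal. Its Hessian is positive definite modulo scalings and left rotations, and for every $i$,*
$$\lambda_i=\Big(1+O\big(\gamma+\varepsilon_+/\gamma\big)\Big)\frac{\rho_i^2}{(1-\rho_i^2)^2}.$$

*(b) If the loss has a local minimizer with $\lambda_1/\lambda_d\le\kappa$, then*
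$$\varepsilon_-(\sigma-\eta_d)\le C\gamma .$$
*For $\mathcal L_{\rm F}$ we have $\eta_d=0$. For $\mathcal L_{\cos}$, $\eta_d$ depends only on $d,\delta,\kappa,M$ and tends to $0$ as $d\to\infty$.*

*(c) For whitening with $\mathcal L_{\rm F}$ and $m\ge Cd^2$, the point $W_*$ is the unique global minimizer up to scalings and left rotations.*

The proof is in Appendix B.2. The spread $\sigma$ appears because the pressure toward collapse comes from differences between the correlations of the features.

### 4.2 Power Functions

For power functions, the necessary condition requires no Gaussian assumption and no bound on the condition number.

**Theorem 3.** *Let $0<p<1$. Consider any data distribution and any encoder whose last layer is linear. At every stationary point of $\mathcal L_{\rm F}$ with invertible $\Sigma$,*
$$|2p-1|\,\sigma^2\le C_0\,\mathbb E\big[\chi^9\|E\|^2\big],$$
*where $C_0$ is absolute and $\sigma^2$ is the variance of the canonical correlations of that embedding.*

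*Suppose further that the whitened embedding $y$ has sub-Gaussian norm at most $1/\delta$, and that its one-dimensional marginals have densities bounded by $1/\delta$. Then the right side is at most $C\gamma$ when $\gamma\le c$.*

The proof is in Appendix B.3.

**Corollary 1.** *Consider the Gaussian model with $\gamma\le c$ and $0<p<1$.*

*(a) If $|p-\frac12|\le c\gamma$, both losses have the stable minimizer of Theorem 2(a).*

*(b) If $|p-\frac12|(\sigma-\eta_d)>C\gamma$, there is no local minimizer with $\lambda_1/\lambda_d\le\kappa$.*

*(c) If $n=d$ and $|p-\frac12|\sigma^2>C\gamma$, gradient flow on $\mathcal L_{\rm F}$ has $\lambda_d/\lambda_1\to0$ from every invertible initialization.*

The proof is in Appendix B.5. The experiments of Weng et al. (2024) have $d/m=1/2$, which our unspecified constant $c$ may not cover. The next result holds at every ratio. It concerns diagonal $W$, a set that gradient flow preserves by sign symmetry.

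**Theorem 4.** *Consider the Gaussian model with $n=d$ and any $m\ge d$. Restrict $\mathcal L_{\rm F}$ to positive diagonal $W$. At $p=1/2$, every minimizing sequence has bounded condition number. For all $p$ in an open interval around $1/2$, there is a full-rank local minimizer. If all $\rho_i$ are equal, the restriction to diagonal $W$ is unnecessary.*

The proof is in Appendix B.4.

### 4.3 Newton's Iteration

By Theorem 1 of Weng et al. (2024), IterNorm (Huang et al., 2019) with $T$ iterations has, up to an additive constant, $\varphi(x)=\log h_T(x/d)$. Here $h_0(x)=x$ and $h_{k+1}=h_k(3-h_k)^2/4$.

**Corollary 2.** *Consider the Gaussian model with $\sigma\ge\delta$, $d\ge C$ and $\gamma\le c$, and either loss. Put*
$$T_*=\log_{9/4}d+\log_2\log(m/d).$$
*If $T\ge T_*+C$, IterNorm has the stable minimizer of Theorem 2(a). If $T\le T_*-C$, it has no local minimizer with $\lambda_1/\lambda_d\le\kappa$.*

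The proof is in Appendix B.5. Any fixed iteration count therefore fails once $d$ or $m/d$ is large, even in exact arithmetic.

## 5 Conclusion

Whitening each view on a finite batch selects an explicit spectrum, through a restoring force of order $d/m$. Other spectral transformations avoid collapse when their deviation from whitening is small compared with that force. In particular, larger batches narrow the range of transformations that work.

Our results concern the expected loss and its gradient flow. They do not cover finite-step stochastic training or channel whitening. The thresholds are sharp in order only, and the positive results assume independent features or Gaussian data.

## A Proofs of Propositions

### A.1 Proof of Proposition 1

We use $x^{-p}=\frac{\sin\pi p}{\pi}\int_0^\infty s^{-p}(x+s)^{-1}ds$. Applied with exponents $p$ and $p+q=1-p$, it shows that both measures have mass one.

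Since $S_v=\Lambda+AE_{vv}A$, we have
$$(S_v+s)(\Lambda+s)^{-1}A=A(I+E_{vv}P_s).$$
Hence $(S_v+s)^{-1}A=(\Lambda+s)^{-1}AR_v$, and integration gives (1).

On a batch, $P_sR_v=(P_s^{-1}-I+V_{vv})^{-1}$ has norm at most $\chi$. So $R_v=I-E_{vv}P_sR_v$ has norm at most $2\chi^2$. The complex bound follows from the Neumann series. ∎

### A.2 Proof of Proposition 2

**Reduction to Gram matrices.** Let $\Gamma$ be the $2d\times2d$ sample covariance of the stacked outputs. The expected batch alignment given $\Gamma$ is
$$\mathcal J_{\rm F}(\Gamma)=\frac{\operatorname{tr}\Gamma_{12}}{\sqrt{\tau(\Gamma_{11})\tau(\Gamma_{22})}}\qquad\text{or}\qquad\mathcal J_{\cos}(\Gamma)=d\,\mathbb E_{(\xi,\xi')\sim N(0,\Gamma)}\frac{\langle\xi,\xi'\rangle}{|\xi||\xi'|}.\tag{4}$$
The first formula is immediate. For the second, a Gaussian batch is invariant under rotations of $\mathbb R^m$. Given its Gram matrix, each output column is therefore distributed as $\Gamma^{1/2}$ times a rotation-invariant vector. The length of that vector does not affect the cosine.

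Let $\psi(y)=y$ for $\mathcal L_{\rm F}$, and $\psi(y)=\sqrt d\,y/|y|$ for $\mathcal L_{\cos}$. Put $\mathsf G(X)=\mathbb E\,\psi(\xi)\psi(\xi')^\top$, where $\xi,\xi'$ are standard Gaussian with cross-covariance $X$. This map is smooth for $\|X\|<1$, and $\mathsf G(O_1XO_2^\top)=O_1\mathsf G(X)O_2^\top$ for orthogonal $O_1,O_2$.

The matrix $G=\mathsf G(K)$ is diagonal by sign symmetry. In the orthonormal Hermite basis,
$$G_{ii}=\sum_\nu\widehat\psi_i(\nu)^2\rho^\nu,\qquad \widehat\psi_i(e_i)^2\ge2/\pi,\tag{5}$$
where the inequality uses $\mathbb E|\xi|\ge\sqrt{2d/\pi}$. Thus $G\succeq\frac2\pi K$.

**The relative rotation.** Put $F_{A,v}=(AV_{vv}A)^{-1/2}A$ and $\widehat K_A=F_{A,1}V_{12}F_{A,2}^\top$. Then $j_A=\operatorname{tr}\mathsf G(\widehat K_A)$ and $j_A(0)=\operatorname{tr}G$. Differentiating the inverse square root gives
$$F_{A,v}=I-\tfrac12E_{vv}+\tfrac12T_AE_{vv}+O(\|E\|^2).$$
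Both $F_{A,v}$ and $F_{B,v}$ whiten $V_{vv}$, so $\Theta_v=F_{A,v}F_{B,v}^{-1}$ is orthogonal. Write $\Theta_2^\top\Theta_1=e^\Omega$ with $\Omega$ antisymmetric. The linear part of $\Omega$ is $\Omega_1=\frac12(T_A-T_B)D$, where $D=E_{11}-E_{22}$. By equivariance,
$$j_A-j_B=\operatorname{tr}\big[(e^\Omega-I)\,\mathsf G(\widehat K_B)\big].$$
Since $\operatorname{tr}(\Omega G)=0$, the quadratic part of this difference is
$$-\tfrac12\|G^{1/2}\Omega_1\|_F^2+\operatorname{tr}\big(\Omega_1\,\mathsf G'(K)[L]\big),\tag{6}$$
where $L$ is the linear part of $\widehat K_B$:
$$L_{ij}=(E_{12})_{ij}-\frac{\rho_jb_j}{b_i+b_j}(E_{11})_{ij}-\frac{\rho_ib_i}{b_i+b_j}(E_{22})_{ij}.$$

**The cross term vanishes.** We claim that $L$ and $D$ are uncorrelated. Entries with different unordered index pairs are uncorrelated by independence. Exchanging the views fixes $L_{ii}$ and negates $D_{ii}$, so these are uncorrelated too. For $i\ne j$,
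$$m\,\mathbb E L_{ij}D_{ij}=\rho_j-\rho_i+(1-\rho_i\rho_j)\frac{\rho_ib_i-\rho_jb_j}{b_i+b_j}.$$
This is zero, because
$$\rho_ib_i-\rho_jb_j=\frac{\rho_i^2-\rho_j^2}{(1-\rho_i^2)(1-\rho_j^2)},\qquad b_i+b_j=\frac{(\rho_i+\rho_j)(1-\rho_i\rho_j)}{(1-\rho_i^2)(1-\rho_j^2)}.$$
Taking expectations in (6) proves (2).

**Growth.** The entries of $D_0$ on and above the diagonal are uncorrelated, with variances at least $\delta$. The operator $T_A-T_B$ is self-adjoint and exchanges symmetric and antisymmetric matrices. Half of its squared Hilbert–Schmidt norm therefore comes from symmetric matrices, and $\Phi(A)\ge c\|T_A-T_B\|_{HS}^2$.

We now argue as in the Hoffman–Wielandt inequality. Let $u_i$ be the eigenvectors of $A$. The matrix $\pi_{ik}=\langle u_i,e_k\rangle^2$ is doubly stochastic, and
$$\|T_A-T_B\|_{HS}^2=\sum_{i,j,k,l}\pi_{ik}\pi_{jl}\big(t(a_i,a_j)-t(b_k,b_l)\big)^2 .$$
Since $\sum_{j,l}\pi_{jl}=d$, some pair $(j,l)$ satisfies, with $\beta=b_l/a_j$,
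$$\sum_{i,k}\pi_{ik}\big(t(\beta a_i,b_l)-t(b_k,b_l)\big)^2\le C\Phi(A)/d.\tag{7}$$
All $b_k$ lie in $[\delta,1/\delta]$. Hence $|t(a,b_l)-t(b_k,b_l)|$ is at least $c\min\{1,|\log(a/b_k)|\}$, and also at least $c\min\{1,|a-b_k|\}$.

The function $t(\cdot,b_l)$ is increasing. By Birkhoff's theorem and rearrangement, the left side of (7) is smallest when $\pi=I$. This gives the first bound in (3).

If some $\beta a_i$ exceeds $1+1/\delta$, its row contributes at least $c$ to (7). Otherwise the left side is at least $c\sum\pi_{ik}(\beta a_i-b_k)^2=c\|\beta A-B\|_F^2$. This gives the second bound. ∎

## B Proofs of Theorems

For vectors in $\mathbb R^{2d}$ of bounded sub-Gaussian norm, we use the standard estimate (Vershynin, 2018, §§4.6–4.7)
$$\mathbb P\Big(\|E\|>C\sqrt{\tfrac{d+s}m}+C\tfrac{d+s}m\Big)\le2e^{-s}\qquad(s\ge0).$$
It gives $\mathbb E\|E\|^k\le C_k\gamma^{k/2}$ for $m\ge d$. For fixed $r>0$ and small $\gamma$, it also gives $\mathbb P(\|E\|\ge r)\le2e^{-cm}$.

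**Lemma 1.** *Let $f$ take values in a finite-dimensional normed space. Suppose it is holomorphic and bounded by $M_1$ on the complex symmetric matrices with $\|E\|<r$, and bounded by $M_2$ on all batches. Let $f_k$ be its homogeneous Taylor terms. For $\gamma\le c$,*
$$\mathbb Ef(E)=f(0)+\mathbb Ef_2(E)+O(M_1\gamma^2+M_2e^{-cm}),\qquad\|\mathbb Ef_2(E)\|\le CM_1\gamma .$$
*The constants may depend on $r$.*

*Proof.* Cauchy's estimate gives $\|f_k(E)\|\le M_1(\|E\|/r)^k$. Therefore
$$\Big\|f(E)-\sum_{k\le3}f_k(E)\Big\|\le CM_1\|E\|^4+M_2\mathbf 1_{\|E\|\ge r/2}.$$
The matrix $E$ is an average of $m$ independent, identically distributed, centered terms. So $\mathbb Ef_1=0$, and $\mathbb Ef_3=v/m^2$ with $v$ independent of $m$. Taking $m=d$ shows that $\|v\|\le CM_1d^2$. Hence $\|\mathbb Ef_3\|\le CM_1\gamma^2$. ∎

### B.1 Proof of Theorem 1

For a power function take $\widehat Z_v=S_v^{-p}Z_v$, and put $N_{uv}=\frac1m\langle\widehat Z_u,\widehat Z_v\rangle$. In an eigenbasis of $A$, formula (1) gives
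$$N_{uv}=\sum_k\lambda_k^q\iint e_k^\top R_u(s)V_{uv}R_v(s')^\top e_k\;\mu_k(ds)\mu_k(ds').\tag{8}$$

For whitening, $q=0$ and $j_A=N_{12}$. By (8), $j_A$ is holomorphic and bounded by $Cd$ on $\|E\|<1/2$, uniformly in $A$. On every batch $|j_A|\le d$. Lemma 1 and Proposition 2 give
$$\mathcal A(B)-\mathcal A(A)=\Phi(A)/m+O(d\gamma^2)\qquad\text{for all }A\succ0 .$$
Up to a left rotation, $W$ equals $A=(W^\top W)^{1/2}$. The hypothesis therefore implies
$$\Phi(A)\le Cd^2\gamma.\tag{9}$$
The first bound in (3) completes the proof. ∎

### B.2 Proof of Theorem 2

Normalize $\varphi(1)=0$. The alignment depends on $W$ only through $(A,K)$. It is smooth, being the integral of a bounded function against a Gaussian density. We work on the set $\mathcal D$ defined by
$$\delta/2\le\|A\|\le\kappa,\qquad\lambda_1/\lambda_d\le\kappa,\qquad\delta I\preceq K\preceq(1-\delta)I .$$

Gradients are measured in operator norm, and Hessians in the norm it induces. A real Hessian is self-adjoint for the Frobenius inner product, and any induced norm bounds its eigenvalues. Our Hessian bounds therefore also hold for Frobenius quadratic forms.

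#### B.2.1 Dimension-free analytic bounds

Let $\Gamma$ be complex symmetric with $\operatorname{Re}\Gamma\succeq cI$ and $\|\Gamma\|\le C$. We claim that
$$\|\nabla\mathcal J_{\rm F}\|+\|\nabla\mathcal J_{\cos}\|\le C,\qquad\sup_\Gamma\|\nabla\mathcal J_{\cos}-\nabla\mathcal J_{\rm F}\|\to0\quad(d\to\infty).\tag{10}$$
The bound for $\mathcal J_{\rm F}$ is clear. The identity $|\xi|^{-1}=(2\pi)^{-1/2}\int_0^\infty s^{-1/2}e^{-s|\xi|^2/2}ds$ gives
$$\mathcal J_{\cos}=\frac d{2\pi}\iint\det(I+\Gamma Q)^{-1/2}\operatorname{tr}\big[(\Gamma^{-1}+Q)^{-1}\big]_{12}\,\frac{ds\,dt}{\sqrt{st}},\qquad Q=\operatorname{diag}(sI,tI).$$
This formula defines the holomorphic extension. Its factors satisfy the following bounds.

- The determinant has modulus at least $(1+cs)^d(1+ct)^d$.
- The gradient of its logarithm is $(Q^{-1}+\Gamma)^{-1}$, of norm at most $C\min\{1,s+t\}$.
- Since $\operatorname{Re}\Gamma^{-1}\succeq cI$, the trace factor is $O(d)$ and its gradient is $O(1)$.

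Consequently
$$\|\nabla\mathcal J_{\cos}\|\le Cd\iint\frac{1+d\min\{1,s+t\}}{[(1+cs)(1+ct)]^{d/2}}\frac{ds\,dt}{\sqrt{st}} .$$
This is finite for $d=2,3$. For $d\ge4$, replace $(s,t)$ by $(s/d,t/d)$. The new integrand is at most
$$C(1+s+t)(st)^{-1/2}(1+cs/4)^{-2}(1+ct/4)^{-2},$$
which is integrable.

After the same substitution, fix $s$ and $t$. The gradient of the integrand of $\mathcal J_{\cos}$ differs by $O(1/d)$, uniformly in $\Gamma$, from that of
$$(2\pi)^{-1}(st)^{-1/2}\operatorname{tr}(\Gamma_{12})\,e^{-(s\tau(\Gamma_{11})+t\tau(\Gamma_{22}))/2}.$$
The latter integrates to $\mathcal J_{\rm F}$. Dominated convergence proves (10).

The sample covariance of the stacked embeddings is $\mathsf S=\mathsf L(I+\Xi)\mathsf L^\top$. Here $\mathsf L=\operatorname{diag}(A,A)V_0^{1/2}$, and $\Xi$ is the sampling error of standard Gaussian vectors. Let $J(A,K,\Xi)$ be the resulting value of (4). Let $J^0$ be the same function for whitening.

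We claim that on a complex neighborhood of $\mathcal D\times\{0\}$ of radius $c$, these functions are holomorphic and
$$\|\nabla_{A,K}J\|\le C,\qquad\|\nabla_{A,K}(J-J^0)\|\le C\varepsilon_+ .\tag{11}$$

Define $g$ of a matrix by a Cauchy integral over $\partial U$, and define $V_0^{1/2}$ by a Cauchy integral as well. All resolvents are bounded on the neighborhood, and the output covariance satisfies the hypotheses of (10).

That covariance is built from products, inverses, Cauchy integrals, and multiplication by functions of a normalized trace. Each operation has a differential bounded from trace norm to trace norm. For the last operation, use $\|\tau(H)X\|_1\le\|H\|_1\|X\|$. Thus $|dJ|\le C(\|dA\|_1+\|dK\|_1)$, which is the first bound by duality.

For the second bound we may assume that $\varepsilon_+$ is small. The first bound remains valid with $\zeta\varphi$ in place of $\varphi$, for complex $|\zeta|\le c/\varepsilon_+$. Schwarz's lemma in $\zeta$ gives the claim.

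By Cauchy's estimate, (11) also holds for Hessians on a smaller neighborhood.

#### B.2.2 Averaging over the batch

On $\mathcal D$, for $k=1,2$, we claim that
$$\nabla^k\mathcal A=\nabla^kJ(A,K,0)+\nabla^k\,\mathbb EJ_2+O(\gamma^2),\qquad\nabla^k\,\mathbb EJ_2=O(\gamma).\tag{12}$$
Here $J_2$ is the quadratic term in $\Xi$.

Fix a base point, with population covariance $\mathsf S_0$, and a small constant $r$. Choose a smooth cutoff $\omega(\mathsf S)\in[0,1]$ that equals 1 when $\|\mathsf S-\mathsf S_0\|\le r$ and 0 when $\|\mathsf S-\mathsf S_0\|\ge3r$. Mollifying an indicator gives such a cutoff with first two derivatives bounded by $Cd^C$.

For $\mathbb E[(1-\omega)J]$, differentiate the Gaussian density of the batch. Since $|J|\le d$, Cauchy–Schwarz bounds both derivatives by $Cm^Ce^{-cm}$.

For $\mathbb E[\omega J]$, differentiate at fixed $\Xi$. The derivative equals $\nabla^kJ$ for small $\Xi$ and is always bounded by $Cd^C$. Lemma 1 applies with $M_1=C$ and $M_2=Cd^C$. Since $m^Ce^{-cm}\le C\gamma^2$, this proves (12).

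Now combine (11), (12) and Proposition 2. For diagonal $K$,
$$\nabla_A^k\big(\mathcal A+\Phi/m\big)=O(\varepsilon_++\gamma^2),\qquad k=1,2.\tag{13}$$
Also, $\nabla\Phi/d=-\gamma^{-1}\nabla_A\mathbb EJ^0_2$ is holomorphic and bounded near $B$. So $\nabla^2\Phi/d$ is $C$-Lipschitz there.

#### B.2.3 The learned subspace

Put $X=A^2/\tau(A^2)$ and $\mathsf H=e^{\varphi(X)}$. The function $J(A,K,0)$ has the form $\mathcal P(\mathsf H,K)$, and it is invariant under scaling $\mathsf H$. For $\mathcal L_{\rm F}$ we have $\mathcal P=\operatorname{tr}(\mathsf HK)/\tau(\mathsf H)$, so
$$\nabla_K\mathcal P=\frac{\mathsf H}{\tau(\mathsf H)},\qquad\nabla_{\mathsf H}\mathcal P=\frac1{\tau(\mathsf H)}\Big(K-\frac{\operatorname{tr}\mathsf HK}{\operatorname{tr}\mathsf H}I\Big).\tag{14}$$
By (10), these formulas hold for $\mathcal L_{\cos}$ up to $o(1)$ as $d\to\infty$.

By (12), the matrix $\mathsf M=\nabla_K\mathcal A$ is therefore positive definite for $\mathcal L_{\rm F}$, and for $\mathcal L_{\cos}$ when $d\ge C$. For smaller $d$ we set $\eta_d=1$, which makes (b) trivial. Under the hypothesis of (a), $\mathsf M\succ0$ for every $d$, because (5) gives $\nabla_KJ^0(A,K,0)\succeq\frac2\pi I$.

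Write $W=AO$, where $O$ has orthonormal rows, and complete $O$ by $O_\perp$. In this basis the input cross-covariance has blocks $K,K_\times,K_\perp$. Nearby row spaces have frames $(I+YY^\top)^{-1/2}(O+YO_\perp)$.

The first variation of $K$ is $YK_\times^\top+K_\times Y^\top$. Stationarity in $Y$ thus means $\mathsf MK_\times=0$, that is, $K_\times=0$. In that case
$$K(Y)=K+YK_\perp Y^\top-\tfrac12(YY^\top K+KYY^\top)+O(\|Y\|^4).\tag{15}$$
Take $Y=\alpha uv^\top$ with unit eigenvectors $Ku=\rho u$ and $K_\perp v=\rho'v$. The alignment changes by $\alpha^2(\rho'-\rho)u^\top\mathsf Mu+O(\alpha^4)$. Hence every local minimizer of the loss in $\mathcal D$ spans the first $d$ input coordinates.

#### B.2.4 Proof of (a)

Fix $O=(I,0)$ and take $A=\operatorname{diag}(b_ie^{x_i})$. By (2),
$$\Phi=\frac14\sum_{i<j}(G_{ii}+G_{jj})(1-\rho_i\rho_j)\big(t(b_ie^{x_i},b_je^{x_j})-t(b_i,b_j)\big)^2 .$$
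When $\max x-\min x\le1$, this gives $\partial_i\Phi=\sum_jw_{ij}(x)(x_i-x_j)$ with $w_{ij}\ge c$.

Let $\ell=C_1(\gamma+\varepsilon_+/\gamma)$, with $C_1$ a large constant. Choose the constant $c$ of the theorem so that $\ell$ is small. Maximize $\mathcal A$ over $\{\max x-\min x\le\ell\}$, which is compact modulo additive constants.

Suppose the maximizer lies on the boundary. Then a largest or a smallest coordinate $x_i$ is at distance at least $\ell/2$ from the mean, so $|\partial_i\Phi|/m\ge c\gamma\ell$. For large $C_1$ this exceeds the error in (13). Moving $x_i$ toward the mean then stays feasible and increases $\mathcal A$, a contradiction.

The maximizer $A_*$ is therefore interior, and it has the stated spectrum. By sign symmetry, $\nabla_A\mathcal A$ and $\mathsf M$ are diagonal at $A_*$. So $A_*$ is stationary among all symmetric matrices.

By (3), $\nabla^2\Phi(B)[H,H]\ge cd\|H\|_F^2$ for $H\perp B$. The Lipschitz bound and (13) show that on the convex slice
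$$\mathcal S=\{B+H:\ H\perp B,\ \|H\|\le c\}$$
the restriction of $\mathcal A$ has Hessian at most $-c\gamma I$. A multiple of $A_*$ lies in the interior of $\mathcal S$.

By (15), the Hessian has no mixed terms in $A$ and $Y$. The quadratic term in $Y$ is $-\sum_{i,j}\mathsf M_{ii}(\rho_i-\rho_{d+j})Y_{ij}^2$, which is negative definite. This proves (a).

#### B.2.5 Proof of (b)

Assume $\varepsilon_->0$, and scale the minimizer so that $\tau(A^2)=1$. By B.2.3, $K$ has eigenvalues $\rho_1,\dots,\rho_d$. By (12), $\nabla_AJ(A,K,0)=O(\gamma)$. The gradient with respect to $A^2$ is also $O(\gamma)$, since $H\mapsto AH+HA$ has a bounded inverse.

In an eigenbasis of $A$, that gradient is $h^{[1]}\circ N-\nu I$. Here $N=\nabla_{\mathsf H}\mathcal P$, the matrix $h^{[1]}$ holds the divided differences of $e^\varphi$, and the scalar $\nu$ comes from trace normalization.

The entries of $h^{[1]}$ have one sign and modulus at least $c\varepsilon_-$. Scale invariance gives $\operatorname{tr}(\mathsf HN)=0$, so $N$ has a nonnegative and a nonpositive diagonal entry. These two entries force $|\nu|\le C\gamma$. Hence
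$$c\,\varepsilon_-\|N\|_F\le\|h^{[1]}\circ N\|_F\le C\gamma\sqrt d .$$
By (14), $\|N\|_F\ge c\sqrt d\,(\sigma-\eta_d)$. This proves (b).

#### B.2.6 Proof of (c)

The canonical variables of any row space satisfy the independent-feature assumptions, with their own matrix $B$. By (9) and (3), any $A$ that does at least as well as $B$ satisfies $\|\beta A-B\|_F^2\le Cd^2/m$ for some $\beta$. When $m/d^2$ is large, this implies $\lambda_1/\lambda_d\le\kappa$.

The infimum is therefore attained, and every minimizer lies in $\mathcal D$ after scaling. By B.2.3, it spans the first $d$ coordinates. A multiple of its $A$ lies in $\mathcal S$, where strict concavity allows only one stationary point. ∎

### B.3 Proof of Theorem 3

Assume that $q\ne0$ and that the expectation is finite. Rotate so that $A^2=\Lambda$ is diagonal, and put
$$X=K-\frac{\operatorname{tr}\Lambda^qK}{\operatorname{tr}\Lambda^q}I,\qquad H=\begin{cases}\Lambda^{-q}X,&q>0,\\X\Lambda^{-q},&q<0.\end{cases}$$
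Then $\|X\|\le2$ and $\|X\|_F^2\ge d\sigma^2$.

The last layer can realize the perturbation $Z_v\mapsto A(I+\alpha H)Y_v$. Let a dot denote the derivative at $\alpha=0$, and define
$$f(E)=\operatorname{tr}(\Lambda^q)\,\frac{d}{d\alpha}\Big|_{0}\frac{N_{12}}{\sqrt{N_{11}N_{22}}}.$$

**The population term.** At $E=0$, put $W=A(I+\alpha H)$. Then $N_{vv}=\operatorname{tr}(W^\top W)^q$ and $N_{12}=\operatorname{tr}[(W^\top W)^qK]$. Hence
$$f(0)=\sum_{i,j}\frac{\lambda_i^q-\lambda_j^q}{\lambda_i-\lambda_j}(\lambda_iH_{ij}+\lambda_jH_{ji})X_{ij}.$$
With $a=|q|$, both signs of $q$ give
$$|f(0)|=\sum_{i,j}\frac{\lambda_i^a-\lambda_j^a}{\lambda_i-\lambda_j}\big(\lambda_i^{1-a}+\lambda_j^{1-a}\big)X_{ij}^2\ge|q|\,d\sigma^2.\tag{16}$$
The inequality follows from the mean value theorem.

**A bound independent of the spectrum.** Drop the view index and the argument $s$. Since $I-VPR=(I-P)R$, the derivative of $R(I+\alpha H)$ is
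$$\Delta=RH(I-P)R-RVH^\top PR .$$
If $q>0$, use $R=I-REP$ for the leading factor of the first term, together with $\|\Lambda^{-q}P\|\le s^{-q}$. If $q<0$, use $RV=I+RE(I-P)$ in the second term, together with $\|\Lambda^{-q}(I-P)\|\le s^{-q}$. In both cases,
$$\lambda_k^q\,|e_k^\top\Delta|\le C\chi^5\big(1+(\lambda_k/s)^q\big).$$
Differentiate (8) and apply Proposition 1. This gives $|\dot N_{uv}|\le Cd\chi^8$.

On a batch, $N_{vv}=\operatorname{tr}S_v^q\ge\chi^{-1}\operatorname{tr}\Lambda^q$ and $N_{12}^2\le N_{11}N_{22}$. Therefore $|f(E)|\le Cd\chi^9$.

For complex $E$ in a ball of small absolute radius, the same estimates give $|\dot N_{uv}|\le Cd$. There, (8) also shows that each $N_{uv}$ is within $\frac12\operatorname{tr}\Lambda^q$ of its value at $E=0$. So $f$ is holomorphic and bounded by $Cd$ on this ball.

Use Cauchy's estimate inside the ball of half the radius, and the batch bound outside it. On every batch,
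$$|f(E)-f(0)-f_1(E)|\le Cd\,\chi^9\|E\|^2 .$$

**Stationarity.** We have $\mathbb E\chi^9<\infty$, because $\chi\le2$ when $\|E\|\le1/2$. For small $\alpha$, the same computation bounds the derivative of the batch loss by a multiple of $\chi^9$. We may thus differentiate under the expectation, and stationarity gives $\mathbb Ef(E)=0$. Since $\mathbb Ef_1(E)=0$, the first claim follows from (16).

For the second claim we use Theorem 4 of Mourtada (2022). If the marginal densities of an isotropic vector are bounded and $m\ge6d$, then $\mathbb P(\lambda_{\min}(V_{vv})\le s)\le(Cs)^{m/6}$ for $0<s<1$. With the sub-Gaussian estimate, this gives $\mathbb E\chi^{18}\le C$ for $\gamma\le c$. Cauchy–Schwarz finishes the proof. ∎

### B.4 Proof of Theorem 4

For whitening, $\widehat Z_v/\sqrt m$ is the polar factor of $Z_v$. The alignment is the expected inner product of the two polar factors. Primes will denote the second view.

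**Degenerate limits.** Suppose a maximizing sequence has unbounded condition number. Along a subsequence, the coordinates split into at least two ordered blocks. Ratios of scales converge to positive limits within a block, and the ratio of a later scale to an earlier one tends to zero.

In (1), at the scale of a given block, $P_s$ tends to $I$ on earlier blocks and to $0$ on later blocks. Dominated convergence and a Schur complement identify the limit of the output. Each block is projected off the row space of the earlier blocks and is then replaced by its polar factor. By bounded convergence, this configuration attains the supremum of $\mathcal A$.

Let $Z_a$ and $Z_b$ be the first two blocks, with their limiting internal scales. Let $k<m$ be the number of rows of $Z_a$. Merge them into the single block $\binom{Z_a}{\alpha Z_b}$ with $\alpha>0$. The outputs of the later blocks do not change, and the new configuration is again a limit of diagonal encoders. It suffices to show that it has larger alignment for small $\alpha$.

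**The first variation.** Take polar decompositions
$$Z_a=S_aQ_a,\qquad Z_b=\xi Q_a+S_bQ_b,\qquad Q_bQ_a^\top=0,$$
and put $X=\xi S_a^{-1}$. Then
$$\binom{Z_a}{\alpha Z_b}=\begin{pmatrix}I&0\\\alpha X&I\end{pmatrix}\begin{pmatrix}S_a&0\\0&\alpha S_b\end{pmatrix}\binom{Q_a}{Q_b}.$$

For $S\succ0$, the polar factor of $(I+H)S$ is $I+\Omega+O_d(\|H\|^2)$, where $S\Omega+\Omega S=HS-SH^\top$. The error is uniform in $S$, by (1) applied to the transpose $S(I+H)^\top$. Also $\|\Omega\|_F\le2\|H\|_F$.

The two output blocks therefore have derivatives $-X^\top Q_b$ and $XQ_a$ at $\alpha=0^+$. The difference quotients are bounded by $C_d\|X\|$. This is integrable, since the distance of each row of $Z_a$ from the span of the others is a multiple of a chi variable with $m-k+1\ge2$ degrees of freedom. By exchangeability, the derivative of the alignment is
$$2\,\mathbb E\langle XQ_a,Q_b'\rangle-2\,\mathbb E\langle X^\top Q_b,Q_a'\rangle .$$

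Condition on $Z_a$ and $Z_a'$. The second term vanishes, because $\xi$ is centered and independent of $Q_b$.

For the first term, $XQ_a=Z_b\mathsf P$ with $\mathsf P=Q_a^\top S_a^{-1}Q_a\succeq0$. Also $\mathbb E[Z_b\mid Z_b']=K_bZ_b'$, where $K_b\succ0$ holds the correlations of the second block. The variables $\xi',S_b',Q_b'$ are independent, $\xi'$ is centered, and $Q_b'$ is a uniform frame orthogonal to $Q_a'$. The derivative therefore equals
$$\frac2{m-k}\;\mathbb E\operatorname{tr}(K_bS_b')\;\mathbb E\operatorname{tr}\big[\mathsf P(I-Q_a'^\top Q_a')\big].$$
This is positive, since the row spaces of $Z_a$ and $Z_a'$ differ almost surely. We have reached a contradiction.

**The window.** At $p=1/2$, the minimizers thus form a nonempty compact set in logarithmic coordinates modulo scale. Enclose this set in the interior of a closed ball. The loss is jointly continuous in $(p,W)$, so for $p$ near $1/2$ its minimum over the ball is attained in the interior.

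If all $\rho_i$ are equal, the loss depends only on the singular values of $W$. This gives the last claim. ∎

### B.5 Proofs of the Corollaries

**Corollary 1.** For $\varphi=q\log x$ we have $\varepsilon_+=2\kappa|q|$ and $\varepsilon_-=|q|/\kappa$. Theorem 2 gives (a) and (b).

In (c), Theorem 3 excludes invertible stationary points. Scale invariance keeps $\|W\|_F$ constant along the flow. Suppose the trajectory had an invertible accumulation point. From a neighborhood of that point, the flow exists for a fixed time and lowers the loss by a fixed amount. This cannot happen infinitely often. So all accumulation points are singular, and $\lambda_d/\lambda_1\to0$ at the end of the maximal interval of existence. ∎

**Corollary 2.** Let $d\ge2\kappa$ and $r_k(x)=1-h_k(x/d)$. Then
$$r_{k+1}=r_k^2(3+r_k)/4 .$$
On the disc $|x-\kappa|<\kappa$ we have $|r_0|<1$, and hence $|r_{k+1}|\le|r_k|^2<1$. So $\varphi=\log(1-r_T)$ is holomorphic there, with $|\operatorname{Im}\varphi|<\pi/2$. IterNorm is therefore admissible, with $M$ depending only on $\kappa$.

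For $x\in[1/\kappa,\kappa]$, let $k(x)$ be the first index with $h_k(x/d)\ge1/2$. Before that index,
$$h_{k+1}/h_k=\tfrac94(1-h_k/3)^2\ge\tfrac{25}{16}.$$
It follows that $\sum_{k<k(x)}h_k\le C$, that $k(x)=\log_{9/4}d+O(1)$, and that $\frac7{32}\le r_{k(x)}(x)\le\frac12$.

By the Schwarz–Pick lemma, $|r_{k(1)}|\le\theta<1$ on a disc slightly larger than $U$, where $\theta$ depends only on $\kappa$. For $T\ge k(1)$, Cauchy's estimate gives
$$\varepsilon_+\le C\theta^{2^{T-k(1)}}.$$
This is at most $c\gamma$ when $T\ge T_*+C$, and Theorem 2(a) applies.

For real $x$, the chain rule and $r_{k+1}\ge\frac34r_k^2$ give
$$x\varphi'(x)=\prod_{k<T}\frac{3r_k}{2+r_k}\ge\prod_{k<T}r_k\ge c\,7^{-2^{T-k(x)}}.$$
When $T\le T_*-C$, this yields $\varepsilon_-\ge c\sqrt\gamma$. For large $d$ we have $\sigma-\eta_d\ge\delta/2$. For small $\gamma$, Theorem 2(b) then excludes a local minimizer with $\lambda_1/\lambda_d\le\kappa$. ∎
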